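# The Optimal Rank of a Surrogate Matrix for Sparse Convex-concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and Zhou (2015) solve a convex-concave problem with an $s$-sparse primal and a $k$-sparse dual solution by randomly projecting its data matrix and adding $\ell_1$ penalties. We determine, up to absolute constants, the smallest rank at which any replacement of the data matrix can work, even one computed with full knowledge of the data. Let $\eta$ be the target relative error times the geometric mean of the two strong convexity parameters. Consider $n\times n$ matrices, with $n$ at least a fixed power of the other parameters. If the rows have norm at most one, the optimal rank is of order $sk\log n/\eta^2$, so random projection cannot be improved. If the columns also have norm at most one, then for $s\le k$ and small $\eta$ it is of order
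$$\frac{k\log n}{\eta^2}\cdot\frac{\log (2k)}{\log(2k/s)}.$$
For $s=k$, the dependence on sparsity therefore drops from $s^2$ to $s\log s$, and no further. The upper bound is attained by a multiscale random projection. The lower bound follows from a direct-sum theorem for approximate rank, which we prove using the log-Brunn–Minkowski inequality for complex bodies.

## 1 Introduction

Many sparse learning problems minimize a smooth empirical loss plus a regularizer such as the elastic net. Dualizing the loss gives a problem of the form
$$\max_{\lambda\in\Delta}\min_{w\in\Omega}\ g(w)-h(\lambda)-w^\top A\lambda, \tag{1}$$
where $A\in\mathbb R^{d\times n}$ holds $n$ examples with $d$ features, $g$ is $\alpha$-strongly convex and $h$ is $\beta$-strongly convex. When few features are selected and few examples are support vectors, the saddle point satisfies $\|w_*\|_0\le s$ and $\|\lambda_*\|_0\le k$ for small $s$ and $k$. Zhang et al. (2015) exploit this by solving
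$$\max_{\lambda\in\Delta}\min_{w\in\Omega}\ g(w)-h(\lambda)-w^\top B\lambda+\gamma_w\|w\|_1-\gamma_\lambda\|\lambda\|_1 \tag{2}$$
with $B=ARR^\top$ or $B=RR^\top A$, where $R$ is a random matrix with $m$ columns.

We call $B$ a *surrogate*. A surrogate of rank $m$ can be stored and applied at cost $O(m(d+n))$. Under their scaling assumptions, Zhang et al. obtain errors of order $\sqrt{sk\log(d+n)/m}$, so the rank they need grows with the product $sk$. Their matrix $R$ ignores the data, which leads to the following question.

> If the surrogate may be any matrix, computed from $A$ in any way, how small can its rank be?

We answer it for arbitrary bounds on the row and column norms of $A$. Suppose the pair $(w_*,\lambda_*)$ is to be recovered with relative error $\epsilon$, and put $\eta=\epsilon\sqrt{\alpha\beta}$. For large $d=n$ and small $\eta$, three cases of the answer are as follows.

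| Norms at most one | Sparsity | Optimal rank, in units of $\eta^{-2}\log n$ |
|---|---|---|
| rows only, or columns only | any $s,k$ | $sk$ |
| rows and columns | $k\ge s^{1.01}$ | $k$ |
| rows and columns | $k=s$ | $s\log (2s)$ |

The first line shows that the product $sk$ is unavoidable under the basic assumption of Zhang et al. The other two concern their stronger assumption, under which a better surrogate exists.

The logarithm in the last line has a concrete source. Features and examples can come in groups of identical copies, and the group sizes can range over about $\log s$ scales. We show that each scale must occupy its own share of the rank.

## 2 Related Work

Recovery of an optimal solution from a random projection was studied for Euclidean regularizers by Zhang et al. (2013) and, with a sparse dual solution, by Yang et al. (2015). The formulation (2) is due to Zhang et al. (2015). They bound the primal and dual errors separately and give no lower bounds, whereas we measure the two errors jointly.

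Lower bounds for oblivious sketches are known for least squares (Pilanci and Wainwright, 2016), for dual random projection (Lacotte and Pilanci, 2020), and for sparse regression (Mai et al., 2023). They do not cover surrogates that depend arbitrarily on $A$. The data-dependent sketches of Lacotte and Pilanci have guarantees governed by spectral decay, which we do not assume.

Our problem reduces to approximating all $s\times k$ submatrices of $A$ in spectral norm by one matrix of low rank. For $A=I$ this is closely related to the restricted isometry property. For $s=k=1$ it is the approximate rank problem, where upper bounds follow from the Johnson–Lindenstrauss lemma (Alon et al., 2013; Udell and Townsend, 2019; Budzinskiy, 2023). The lower bound of Alon (2009) for the identity is within a factor $\log(1/\eta)$ of these. Larsen and Nelson (2017) and Alon and Klartag (2017) proved sharp lower bounds for Euclidean embeddings; see also Jain (2026).

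The arguments of Larsen–Nelson and Alon–Klartag are the closest to ours. From the former we take the idea of hiding sparse patterns in the matrix and measuring volume with a polytope defined by one factor. From the latter we take the idea of perturbing both factors and comparing their law with a fixed one. Applied to one scale at a time, such arguments give the maximum of the ranks needed at the different scales. We need their sum, and we have no useful bound on the Euclidean norms of the factors.

The new ingredient is a volume estimate that does not deteriorate with the number of scales. It rests on an inequality of Cordero-Erausquin (2002), in the form given by Rotem (2014). Our upper bound uses a block version of the Gaussian comparison of Chevet (1978).

## 3 Algorithm

Suppose the rows of $A$ have Euclidean norm at most $a$ and the columns have norm at most $b$. One of $a,b$ may be infinite. Define
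$$M=\max(sa^2,kb^2),\qquad \mu=\min(sa^2,kb^2),\qquad \nu=\max(a^2,b^2,\eta^2),\qquad D=\log(d+n),$$
where the tolerance $\eta$ satisfies $0<\eta^2\le\mu$. The matrices $R,R_0,R_1,\dots$ below are independent, have $m$ columns, and have independent $N(0,1/m)$ entries.

**The one-sided case: $\mu<\max(a^2,b^2)$.** We use the surrogate of Zhang et al. with $m=\lceil sk\min(a^2,b^2)D/\eta^2\rceil$. Thus $B=ARR^\top$ if $sa^2<b^2$, and $B=RR^\top A$ if $kb^2<a^2$.

**The two-sided case: $\mu\ge\max(a^2,b^2)$.** We divide the spectrum of $A$ into bands and project each band separately. After transposing if necessary, assume $M=sa^2$. Put
$$m=\lceil MD/\eta^2\rceil,\qquad \rho=2M/\mu,\qquad \tau_j=\nu\rho^j,$$
and let $L$ be the least positive integer with $\tau_L\ge M$. Define
$$F_j=\tau_j(A^\top A+\tau_jI)^{-1}\quad(0\le j<L),\qquad F_L=I,$$
and, for $1\le j\le L$,
$$V_j=F_j-F_{j-1},\qquad U_j=A\left[3(F_j+F_{j-1})-2(F_j^2+F_jF_{j-1}+F_{j-1}^2)\right].$$
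With $P(f)=3f^2-2f^3$ we have $U_jV_j^\top=A(P(F_j)-P(F_{j-1}))$. Hence
$$A=A_0+\sum_{j=1}^LU_jV_j^\top,\qquad\text{where }A_0=AP(F_0).$$
The surrogate is
$$B=B_0+\sum_{j=1}^LU_jR_jR_j^\top V_j^\top,\qquad 
B_0=\begin{cases}0&\text{if }\nu=\eta^2,\\ A_0R_0R_0^\top&\text{if }\nu=b^2>\eta^2,\\ R_0R_0^\top A_0&\text{otherwise.}\end{cases}$$

No singular value decomposition is needed. Applying $F_j$ to a vector is a ridge regression with parameter $\tau_j\ge a^2$, which stochastic dual coordinate ascent solves in logarithmically many passes over $A$ (Shalev-Shwartz and Zhang, 2013). Up to logarithmic factors, forming the factors of $B$ therefore costs the same as a dense random projection of equal rank. We analyze the construction in exact arithmetic.

## 4 Main Results

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 4.1 Assumptions

**The data.** Let $1\le s\le d$ and $1\le k\le n$. The class $\mathcal A(a,b)$ consists of the $d\times n$ matrices with row norms at most $a$ and column norms at most $b$.

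**The problem.** An instance of (1) is *admissible* if $\Omega$ and $\Delta$ are nonempty closed convex sets, $g$ and $h$ are real-valued and respectively $\alpha$- and $\beta$-strongly convex, $\|w_*\|_0\le s$, and $\|\lambda_*\|_0\le k$.

**The surrogate.** We call $B$ *$\epsilon$-accurate* for an instance if, for some $\gamma_w,\gamma_\lambda\ge0$, the solution $(\hat w,\hat\lambda)$ of (2) satisfies
$$\alpha\|\hat w-w_*\|_2^2+\beta\|\hat\lambda-\lambda_*\|_2^2\le\epsilon^2\left(\alpha\|w_*\|_2^2+\beta\|\lambda_*\|_2^2\right).$$
Our lower bound thus holds even if an oracle tunes the penalties. The upper bound uses the explicit values in Lemma 1. Like those of Zhang et al., they depend on the size of the solution.

### 4.2 Theoretical Guarantees

Define
$$\Phi=\begin{cases}sk\min(a^2,b^2)&\text{in the one-sided case},\\[1mm] M\Lambda,\quad\text{where }\Lambda=1+\dfrac{\log(\mu/\nu)}{\log(2M/\mu)},&\text{in the two-sided case}.\end{cases}$$
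Changing $\eta$ by a constant factor changes $\Phi$ by at most a constant factor.

**Theorem 1.** *Let $0<\epsilon\le1/4$ and $\eta=\epsilon\sqrt{\alpha\beta}$.*

*(a) Suppose $\eta^2\le\mu$. For every $A\in\mathcal A(a,b)$, the algorithm with tolerance $\eta/C$ returns a surrogate of rank at most $C\Phi\eta^{-2}\log(d+n)$. With probability at least $0.99$, it is $\epsilon$-accurate for all admissible instances simultaneously.*

*(b) Suppose*
$$\eta^2\le c\mu\qquad\text{and}\qquad\min(d,n)\ge(sk\mu/\eta^2)^C. \tag{3}$$
*Then some $A\in\mathcal A(a,b)$ has the following property. Let $B$ be a random matrix of rank at most $m$, whose law may depend arbitrarily on $A$. If $B$ is $\epsilon$-accurate with probability at least $0.9$ for each fixed admissible instance, then*
$$m\ge c\,\Phi\,\eta^{-2}\log\min(d,n).$$

The bounds match when $d$ and $n$ are polynomially related. The first condition in (3) is necessary up to its constant, since Lemma 1 shows that $B=0$ is $\epsilon$-accurate when $\eta^2\ge9\mu$. The theorem also shows that, in the worst case, serving all instances at once costs only a constant factor more than serving each one with constant probability.

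**Corollary 1.** *Let $d=n$, $a=1$ and $b=\infty$. Under (3), the optimal rank is $\Theta\big(sk\log n/(\alpha\beta\epsilon^2)\big)$, and $ARR^\top$ attains it.*

**Corollary 2.** *Let $d=n$, $a=b=1$, $s\le k$ and $\eta\le1$. Under (3), the optimal rank is*
$$\Theta\left(\frac{k\log n}{\alpha\beta\epsilon^2}\cdot\frac{\log (2k)}{\log(2k/s)}\right).$$

A single Gaussian projection does not attain the second rate.

**Proposition 1.** *Let $k=s$, $d=n\ge Cs^2$ and $\epsilon\le1/4$. For some $A\in\mathcal A(1,1)$, both $ARR^\top$ and $RR^\top A$ need $m\ge cs^2\log n/(\alpha\beta\epsilon^2)$ to be $\epsilon$-accurate with probability $0.9$ for each admissible instance.*

### 4.3 More Results on Matrix Approximation

Let $\mathcal S_s$ denote the $s$-sparse unit vectors of the appropriate dimension. Define
$$\|x\|_{(s)}=\max_{w\in\mathcal S_s}w^\top x,\qquad \|E\|_{s,k}=\max_{w\in\mathcal S_s,\ \lambda\in\mathcal S_k}w^\top E\lambda.$$
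Thus $\|E\|_{s,k}$ is the largest spectral norm of an $s\times k$ submatrix of $E$. Every $A\in\mathcal A(a,b)$ has $\|A\|_{s,k}\le\sqrt\mu$. The next two theorems determine the worst-case rank needed for approximation in this norm.

**Theorem 2.** *If $A\in\mathcal A(a,b)$ and $\eta^2\le\mu$, the algorithm returns $B$ with $\operatorname{rank}B\le C\Phi D/\eta^2$ and $\mathbb E\|B-A\|_{s,k}\le C\eta$.*

**Theorem 3.** *Under (3), there are $A\in\mathcal A(a,b)$ and nonempty finite sets $\mathcal W\subset\mathcal S_s$ and $\mathcal T\subset\mathcal S_k$ such that any $B$ satisfying at least four fifths of the inequalities*
$$\|(B-A)^\top w\|_{(k)}\le\eta\quad(w\in\mathcal W),\qquad \|(B-A)\lambda\|_{(s)}\le\eta\quad(\lambda\in\mathcal T) \tag{4}$$
*has rank at least $c\Phi\eta^{-2}\log\min(d,n)$. In particular, this holds if $\|B-A\|_{s,k}\le\eta$.*

Theorem 3 rests on the following direct-sum theorem. We index the rows and columns of an $LN\times LN$ matrix by pairs $ti\in[L]\times[N]$.

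**Theorem 4.** *Let $\ell,L\ge1$, and let $N\ge C$ be a multiple of $\ell$ with $\max(\ell,12^L)\le N^{0.01}$. There is a $0/1$ matrix $G=\operatorname{diag}(G_1,\dots,G_L)$, with $N\times N$ blocks and exactly $\ell$ ones in each row and column, such that*
$$\operatorname{rank}Z\ge L\ell\log N/2000$$
*for every real matrix $Z$ with the following properties:*

1. *all entries of $Z$ have absolute value at most $N$;*
2. *$|Z_{ti,t'j}|\le\frac1{40}12^{-|t-t'|}$ for all but $N^{1.1}$ entries;*
3. *$Z$ is at least $1/2$ on at least half of the ones of $G$.*

The decay in the second condition is essential. Without it, a single random projection of $G$, of rank $O(\ell\log N)$, would satisfy all three conditions.

## 5 Analysis

The proof of Proposition 1 is in the appendix. All other proofs are given here.

### 5.1 Proof of Theorem 1

Two lemmas show that the accuracy of a surrogate is governed by $\|B-A\|_{s,k}$.

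**Lemma 1.** *If $\|B-A\|_{s,k}\le\eta$, then $B$ is $3\eta/\sqrt{\alpha\beta}$-accurate for every admissible instance, with $\gamma_w=\eta\|\lambda_*\|_2/\sqrt s$ and $\gamma_\lambda=\eta\|w_*\|_2/\sqrt k$.*

**Lemma 2.** *Let $\epsilon\le1/4$. For each $A$ and $w\in\mathcal S_s$ there are two admissible instances such that any $B$ that is $\epsilon$-accurate for both satisfies $\|(B-A)^\top w\|_{(k)}\le4\epsilon\sqrt{\alpha\beta}$. The same holds for $\lambda\in\mathcal S_k$ and $\|(B-A)\lambda\|_{(s)}$.*

Part (a) follows from Theorem 2, Markov's inequality and Lemma 1.

For (b), take $A$ from Theorem 3 with $4\eta$ in place of $\eta$. By Lemma 2, each inequality in (4) holds with probability at least $0.8$. Some realization of $B$ therefore satisfies four fifths of them, and Theorem 3 bounds its rank. ∎

### 5.2 Proof of Lemma 1

This is the usual $\ell_1$ argument, applied to both variables at once. Put $E=B-A$, $x=\hat w-w_*$, $y=\hat\lambda-\lambda_*$ and $\mathcal E^2=\alpha\|x\|_2^2+\beta\|y\|_2^2$. Let $\mathcal L$ and $\widehat{\mathcal L}$ be the objectives of (1) and (2). Strong convexity gives
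$$\mathcal L(\hat w,\lambda_*)-\mathcal L(w_*,\hat\lambda)\ge\mathcal E^2/2,\qquad \widehat{\mathcal L}(w_*,\hat\lambda)-\widehat{\mathcal L}(\hat w,\lambda_*)\ge\mathcal E^2/2.$$
Adding these,
$$\mathcal E^2\le\left[x^\top E\lambda_*+\gamma_w(\|w_*\|_1-\|\hat w\|_1)\right]+\left[-w_*^\top Ey+\gamma_\lambda(\|\lambda_*\|_1-\|\hat\lambda\|_1)\right].$$

The $s$ largest entries of $E\lambda_*$ in absolute value have Euclidean norm at most $\gamma_w\sqrt s$, so the others are at most $\gamma_w$. Hence $x^\top E\lambda_*\le\gamma_w(\sqrt s\|x\|_2+\|x\|_1)$. Since $w_*$ is $s$-sparse,
$$\|x\|_1+\|w_*\|_1-\|\hat w\|_1\le2\sqrt s\|x\|_2.$$
The first bracket is therefore at most $3\eta\|\lambda_*\|_2\|x\|_2$. Likewise, the second is at most $3\eta\|w_*\|_2\|y\|_2$. By Cauchy–Schwarz,
$$\mathcal E^2\le\frac{3\eta}{\sqrt{\alpha\beta}}\,\mathcal E\left(\alpha\|w_*\|_2^2+\beta\|\lambda_*\|_2^2\right)^{1/2}.\qquad∎$$

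### 5.3 Proof of Lemma 2

Let $z=\pm k^{-1/2}(e_1+\dots+e_k)$, with one instance for each sign. Put $w_*=w/\sqrt\alpha$ and $\lambda_*=z/\sqrt\beta$, and take
$$\Omega=\{w_*\},\qquad g=\tfrac\alpha2\|\cdot\|_2^2,\qquad\Delta=\mathbb R^n,\qquad h(\lambda)=\tfrac\beta2\|\lambda-\lambda_*\|_2^2-w_*^\top A\lambda.$$
The saddle point is $(w_*,\lambda_*)$.

Let $u=-(B-A)^\top w/\sqrt{\alpha\beta}$. In (2), the vector $\hat z=\sqrt\beta\,\hat\lambda$ is the soft thresholding of $z+u$ at level $\gamma=\gamma_\lambda/\sqrt\beta$. Accuracy means $\|\hat z-z\|_2\le\sqrt2\epsilon$.

Choose the sign for which at least $k/2$ indices $j\le k$ have $u_jz_j\le0$. At those indices $|\hat z_j-z_j|\ge\min(\gamma,k^{-1/2})$. Thus $\min(\gamma\sqrt k,1)\le2\epsilon<1$, and $\gamma\sqrt k\le2\epsilon$. Since $\|z+u-\hat z\|_\infty\le\gamma$,
$$\|u\|_{(k)}\le\|\hat z-z\|_2+\gamma\sqrt k\le4\epsilon.$$
The second statement follows by exchanging the two variables. ∎

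### 5.4 Proof of Theorem 2

For a list $\mathbf U=(U_1,\dots,U_L)$ of matrices with equally many rows, define
$$\zeta_s(\mathbf U)=\max_{w\in\mathcal S_s}\Big(\sum_j\|U_j^\top w\|_2^2\Big)^{1/2}.$$
Given positive weights $\sigma_j$, write $\sigma\mathbf U=(\sigma_jU_j)_j$ and $\mathbf U/\sigma=(U_j/\sigma_j)_j$.

**Lemma 3.** *Let the $U_j$ have $d$ rows and the $V_j$ have $n$ rows. If $m\ge D$ and $L\le d+n$, then for any positive weights,*
$$\mathbb E\Big\|\sum_jU_j(R_jR_j^\top-I)V_j^\top\Big\|_{s,k}\le36\sqrt{\frac Dm}\left[\sqrt s\,\zeta_1(\mathbf U)\Big(\zeta_k(\mathbf V)+\sqrt{\frac{kD}m}\,\zeta_1(\mathbf V)\Big)+\sqrt k\,\zeta_s(\mathbf U/\sigma)\,\zeta_1(\sigma\mathbf V)\right].$$

In particular, if $X$ has row norms at most $a$ and $m\ge kD$, then
$$\mathbb E\|XRR^\top-X\|_{s,k}\le72\sqrt{D/m}\left(\sqrt s\,a+\sqrt k\,\zeta_s(X)\right). \tag{5}$$
Since $\zeta_s(A)\le\sqrt s\,a$, inequality (5) and its transpose settle the one-sided case.

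Consider the two-sided case. We have $L\le1+\log(M/\nu)/\log\rho$. This gives $L\le1+\log_2s\le d$ and $L\le1+\Lambda$. The rank is therefore at most $(L+1)m\le C\Phi D/\eta^2$.

**The lowest band.** On $[0,1]$ we have $0\le P(f)\le\min(1,3f)$. Moreover,
$$A_0=AP(F_0)=P\big(\nu(AA^\top+\nu I)^{-1}\big)A.$$
Hence $A_0\in\mathcal A(a,b)$, and $\|A_0\|_2\le\max_{x\ge0}3\nu\sqrt x/(x+\nu)=1.5\sqrt\nu$.

If $\nu=\eta^2$, this already bounds the error of $B_0=0$. If $\nu=b^2$, then $m\ge kD$, and (5) gives $\mathbb E\|B_0-A_0\|_{s,k}\le C\eta$. If $\nu=a^2$, the transpose of (5) gives the same bound.

**The remaining bands.** At an eigenvalue $x$ of $A^\top A$, let $f_j$, $\chi_j$ and $\psi_j$ be the eigenvalues of $F_j$, of $V_j$, and of the bracket defining $U_j$. Direct calculation gives
$$\chi_j=(1-1/\rho)f_j(1-f_{j-1})\quad(j<L),\qquad\chi_L=f_L(1-f_{L-1}).$$
Also, $\psi_j$ is the mean of $P'(f)=6f(1-f)$ over $[f_{j-1},f_j]$. Since $\rho\ge2$, it follows that
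$$0\le\psi_j\le12\chi_j,\qquad\sum_j\chi_j\le\min(1,x/\nu),\qquad\tau_j\chi_j\le\rho x,\qquad x\chi_j\le\tau_j\ \ (j<L).$$

Take $\sigma_j=\sqrt{\tau_j}$. The diagonal entries of $A^\top A$ are at most $b^2$, so the first three inequalities give
$$\zeta_1(\mathbf U)\le12a,\qquad\zeta_k(\mathbf V)\le1,\qquad\zeta_1(\mathbf V)^2\le\frac{b^2}{\nu}\le\frac m{kD},\qquad\zeta_1(\sigma\mathbf V)^2\le\rho b^2=\frac{2M}k.$$
The last inequality gives $\|\sum_{j<L}U_jU_j^\top/\tau_j\|_2\le144$. For $w\in\mathcal S_s$ we also have $\|U_L^\top w\|_2^2\le144sa^2\le144\tau_L$. Hence $\zeta_s(\mathbf U/\sigma)^2\le288$.

By Lemma 3, these bands contribute an expected error of at most $C\sqrt{MD/m}\le C\eta$. ∎

### 5.5 Proof of Lemma 3

**A Gaussian comparison.** For vectors $x,x',y,y'$, with Euclidean norms,
$$\|x\otimes y-x'\otimes y'\|^2\le\big\|\,\|y\|x-\|y'\|x'\big\|^2+\big\|\,\|x\|y-\|x'\|y'\big\|^2.$$
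Indeed, put $p=\|x\|\|y\|$ and $p'=\|x'\|\|y'\|$. The right side minus the left side equals
$$(p-p')^2+2pp'\big(1-\cos\angle(x,x')\big)\big(1-\cos\angle(y,y')\big)\ge0.$$
Let $\Gamma_j$ be standard Gaussian matrices and $\xi_j,\xi'_j$ standard Gaussian vectors, all independent. Over any compact set of lists $(x_j,y_j)_j$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup\sum_jx_j^\top\Gamma_jy_j\le\mathbb E\sup\sum_j\left(\|y_j\|\,\xi_j^\top x_j+\|x_j\|\,{\xi'_j}^{\top}y_j\right). \tag{6}$$

For each $i$, the function $(\sum_j(\xi_j^\top U_j^\top e_i)^2)^{1/2}$ has mean and Lipschitz constant at most $\zeta_1(\mathbf U)$. Gaussian concentration and $\|w\|_1\le\sqrt s$ give
$$\mathbb E\max_{w\in\mathcal S_s}\Big(\sum_j(\xi_j^\top U_j^\top w)^2\Big)^{1/2}\le\sqrt s\,(1+\sqrt{2\log d})\,\zeta_1(\mathbf U)\le3\sqrt{sD}\,\zeta_1(\mathbf U). \tag{7}$$
Apply Cauchy–Schwarz to the two sums in (6), inserting the weights only in the second. By (7), any list $\mathbf W$ with $n$ rows satisfies
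$$\mathbb E\Big\|\sum_jU_j\Gamma_jW_j^\top\Big\|_{s,k}\le3\sqrt D\left[\sqrt s\,\zeta_1(\mathbf U)\zeta_k(\mathbf W)+\sqrt k\,\zeta_s(\mathbf U/\sigma)\zeta_1(\sigma\mathbf W)\right]. \tag{8}$$

**Decoupling.** Let $R'_j$ be independent copies of $R_j$. By Jensen's inequality, replacing $I$ by $R'_j{R'_j}^\top$ does not decrease the expectation in the lemma. By rotation invariance, $R_jR_j^\top-R'_j{R'_j}^\top$ has the law of $R_j{R'_j}^\top+R'_jR_j^\top$. The expectation is thus at most
$$\frac2{\sqrt m}\,\mathbb E\Big\|\sum_jU_j\Gamma_jW_j^\top\Big\|_{s,k},\qquad W_j=V_jR'_j.$$

To bound $\zeta_k(\mathbf W)$, use (6) with $x_j=V_j^\top\lambda$, $\lambda\in\mathcal S_k$, and $\sum_j\|y_j\|^2\le1$. Since $\mathbb E\max_j\|\xi'_j\|\le\sqrt m+\sqrt{2\log L}\le3\sqrt m$, we obtain from (7) that
$$\mathbb E\zeta_k(\mathbf W)\le3\zeta_k(\mathbf V)+3\sqrt{kD/m}\,\zeta_1(\mathbf V).$$
The same bound with $k=1$ gives $\mathbb E\zeta_1(\sigma\mathbf W)\le6\zeta_1(\sigma\mathbf V)$. Substituting both into (8) proves the lemma. ∎

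### 5.6 Proof of Theorem 3

If $b^2>sa^2$, replace $b$ by $\sqrt s\,a$. This shrinks the class and puts us in the two-sided case, without changing $\mu$ or $\Phi$. The case $a^2>kb^2$ is symmetric. We may therefore assume the two-sided case, with $M=sa^2$ and $\eta^2\le\mu/6400$.

**The construction.** Put
$$\ell=\left\lfloor\frac M{6400\eta^2}\right\rfloor,\qquad\varrho=12^4(M/\mu)^2,\qquad\kappa_t=\mu\varrho^{1-t}.$$
Let $L\ge1$ be the largest integer with $\kappa_L\ge\max(a^2,b^2,6400\eta^2)$. Maximality gives $\mu\varrho^{-L}<6400\nu$, so $L\ge c\Lambda$. Also $\varrho^{L-1}\le s$, so $12^L\le12s$.

Let $N$ be the largest multiple of $\ell$ not exceeding $\sqrt{\min(d,n)}$. Since $M\le sk\mu$, a sufficiently large exponent in (3) ensures the hypotheses of Theorem 4, as well as
$$L^2(s+k)+L\ell\le N^{0.1}. \tag{9}$$
Let $G$ be the matrix supplied by that theorem.

Put $p_t=\lceil\kappa_t/a^2\rceil\le s$ and $q_t=\lceil\kappa_t/b^2\rceil\le k$. For $ti\in[L]\times[N]$, let $w_{ti}\in\mathbb R^d$ be the normalized indicators of pairwise disjoint sets of size $p_t$. Define $\lambda_{tj}\in\mathbb R^n$ in the same way, with sets of size $q_t$. These vectors form $\mathcal W$ and $\mathcal T$, and we set
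$$A=\sum_{t=1}^L\sqrt{\kappa_t/\ell}\,\sum_{i,j}(G_t)_{ij}\,w_{ti}\lambda_{tj}^\top.$$
At scale $t$, the squared row norms are $\kappa_t/p_t\le a^2$ and the squared column norms are $\kappa_t/q_t\le b^2$.

**The reduction.** Call an index *good* if its inequality in (4) holds. At most $0.4LN$ row and column indices in total are not good. Define
$$Z_{ti,t'j}=\sqrt\ell\,(\kappa_t\kappa_{t'})^{-1/4}\,w_{ti}^\top B\lambda_{t'j}$$
when both indices are good, and $Z_{ti,t'j}=0$ otherwise. Then $\operatorname{rank}Z\le\operatorname{rank}B$. Write $E_{ti,t'j}=w_{ti}^\top(B-A)\lambda_{t'j}$. On good pairs,
$$(Z-G)_{ti,t'j}=\sqrt\ell\,(\kappa_t\kappa_{t'})^{-1/4}E_{ti,t'j}.$$
We check the three conditions of Theorem 4.

*Condition 1.* On good pairs $|E_{ti,t'j}|\le\eta$, so all entries of $Z$ are bounded by $1+\sqrt\ell\le N$.

*Condition 2.* Fix a good column $t'j$ and a scale $t$. Put $r_t=\lfloor s/p_t\rfloor\ge sa^2/(4\kappa_t)$. Any $r_t$ of the vectors $w_{ti}$ are orthonormal and together occupy at most $s$ coordinates. Therefore
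$$\sum_{i\in I}E_{ti,t'j}^2\le\eta^2\qquad\text{whenever }|I|\le r_t. \tag{10}$$
In particular, fewer than $r_t\le s$ values of $i$ have $|E_{ti,t'j}|>2\eta\sqrt{\kappa_t/(sa^2)}$. The same reasoning applies to good rows. Hence all but $L^2N(s+k)$ good pairs satisfy
$$|(Z-G)_{ti,t'j}|\le2\eta\sqrt\ell\,\min\left\{\frac{(\kappa_t/\kappa_{t'})^{1/4}}{\sqrt{sa^2}},\ \frac{(\kappa_{t'}/\kappa_t)^{1/4}}{\sqrt{kb^2}}\right\}.$$
For $t=t'$, the right side is $2\eta\sqrt{\ell/M}\le1/40$. For $t\ne t'$, it is at most
$$\tfrac1{40}\sqrt{M/\mu}\ \varrho^{-|t-t'|/4}\le\tfrac1{40}12^{-|t-t'|}.$$
Since $G$ has $L\ell N$ ones, (9) gives condition 2.

*Condition 3.* In a good column $tj$, a good entry with $|(Z-G)_{ti,tj}|>1/2$ has
$$E_{ti,tj}^2>\kappa_t/(4\ell)>4\eta^2\kappa_t/(sa^2).$$
There are thus fewer than $r_t$ such entries, and (10) bounds their number by $4\ell\eta^2/\kappa_t\le\ell/1600$. Indices that are not good account for at most a fraction $0.4$ of the ones of $G$. Since $0.4+1/1600<1/2$, condition 3 holds.

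Theorem 4 now gives $\operatorname{rank}B\ge L\ell\log N/2000\ge cM\Lambda\eta^{-2}\log\min(d,n)$. ∎

### 5.7 Proof of Theorem 4

We add noise to both factors of $Z$. The noisy factors still locate many ones of $G$, but they carry only $O(mN)$ bits of information, where $m$ is the rank. This is so although they have $2LmN$ entries. The next lemma treats one factor.

**Lemma 4.** *Let $L,\ell,N$ be as in Theorem 4, let $m\le N^{0.02}$, and let $(\omega,\delta,\theta)$ be $(6,\frac1{20},0.3)$ or $(3,\frac1{10},0.1)$. Suppose that $u_{ti},v_{tj}\in\mathbb R^m$, that $\|u_{ti}\|_\infty\le N^2$, and that*
$$|u_{ti}^\top v_{t'j}|\le\delta(2\omega)^{-|t-t'|} \tag{11}$$
*for all but $N^{2-3\theta}$ pairs. Then there are a nonempty set $J\subset[N]$ with $|J|\le N^{2\theta}$ and random vectors $\tilde u_{ti}\in\mathbb R^m$ with the following properties.*

*(a) In every outcome, $|\tilde u_{ti}^\top v_{t'j}|\le2\delta\omega^{-|t-t'|}$ for all but $N^{2-\theta}$ pairs.*

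*(b) Let $G$ be any block-diagonal $0/1$ matrix with $\ell$ ones in each row and column. The expected number of its ones at which $|(\tilde u_{ti}-u_{ti})^\top v_{tj}|>\delta$ is at most $3\ell N^{1-\theta}$.*

*(c) The joint law of the $\tilde u_{ti}$ is at most $e^{15mN}$ times a probability measure determined by the parameters and the $L$ sets $\{v_{tj}:j\in J\}$.*

Choose $G$ at random as follows. Each $G_t$ is an $\ell\times\ell$ array of uniform permutation matrices of order $N/\ell$, all independent. Since $q!/(q-r)!\ge(q/e)^r$ for $r\le q$, any $r$ specified entries of $G$ are all ones with probability at most $(e\ell/N)^r$.

Say that a set $T$ of positions *captures* $G$ if $|T|\le N^{1.9}$ and $T$ contains at least a quarter of the ones of $G$. For a fixed $T$ with $|T|\le N^{1.9}$, and $r=\lceil L\ell N/4\rceil$,
$$\Pr(T\text{ captures }G)\le\binom{|T|}r\Big(\frac{e\ell}N\Big)^r\le(4e^2N^{-0.1})^r\le N^{-0.02L\ell N}. \tag{12}$$

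Suppose the theorem fails. Then each possible $G$ has a matrix $Z$ that satisfies the three conditions and has rank at most $m=\lfloor L\ell\log N/2000\rfloor$. Here $1\le m\le N^{0.02}$.

**Rounding.** Write $Z=UV^\top$, where $V$ has $m$ orthonormal columns. By condition 1, the entries of $U=ZV$ are at most $N^2$ in absolute value. Round the entries of $V$ toward zero to multiples of $N^{-4}$. Each entry of $UV^\top$ changes by at most $mN^{-2}\le12^{-L}/40$. Thus the rows of $U$ and $V$ satisfy the hypotheses of Lemma 4 with the first parameter triple.

**Adding noise.** Apply the lemma to obtain $\widetilde U$. By (a), conditionally on $\widetilde U$, we may apply it again with the second triple and with the two factors exchanged. This gives $\widetilde V$. For measurability, always take the first set $J$ that works in a fixed ordering.

Let $\mathbb P_G$ be the law of $(\widetilde U,\widetilde V)$, and let $T$ be the set of positions where $\widetilde U\widetilde V^\top$ exceeds $1/5$. By (a), $|T|\le N^{1.9}$. By (b) and Markov's inequality, with probability at least $1/2$, all but $12\ell N^{0.9}\le L\ell N/4$ of the ones in condition 3 retain a value of at least
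$$\tfrac12-\tfrac1{40}-\tfrac1{20}-\tfrac1{10}>\tfrac15.$$
Hence $\mathbb P_G(T\text{ captures }G)\ge1/2$ for every $G$.

**A common dominating measure.** The measure in (c) for the first step is determined by $L$ sets of at most $N^{0.6}$ grid vectors. There are at most $(2N^4+1)^{mLN^{0.6}}\le e^N$ possibilities. The measure for the second step is determined by $\widetilde U$ and one of at most $2^N$ sets $J$.

Choose the grid sets and the second set $J$ uniformly at random. Then draw $\widetilde U$ and $\widetilde V$ in turn from the corresponding measures. The resulting law $\mathbb Q$ does not depend on $G$, and
$$\mathbb P_G\le e^N2^Ne^{30mN}\,\mathbb Q\le e^{32mN}\,\mathbb Q\qquad\text{for every }G.$$
Averaging over $G$ and using (12), we get
$$\tfrac12\le e^{32mN}N^{-0.02L\ell N}\le N^{-0.004L\ell N},$$
which is false for large $N$. ∎

### 5.8 Proof of Lemma 4

We use the following estimate. Its right side does not depend on $L$.

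**Lemma 5.** *Let $\mathcal V_1,\dots,\mathcal V_L\subset\mathbb R^m$ be finite sets whose union spans $\mathbb R^m$. For $\delta>0$ and $\omega\ge3$, let*
$$K_t=\{x\in\mathbb C^m:\ |v^\top x|\le\delta\omega^{-|t-t'|}\text{ for all }t'\in[L],\ v\in\mathcal V_{t'}\}.$$
*Define $K_t^+$ in the same way, with each bound multiplied by $1+2^{-|t-t'|}$. Then*
$$\prod_{t=1}^L\frac{\operatorname{vol}K_t^+}{\operatorname{vol}K_t}\le\omega^{8m}.$$

**Choosing $J$.** We also use the $\varepsilon$-net theorem (Haussler and Welzl, 1987). It states that, for any distribution on $\mathbb R^m$, a sample of $C\varepsilon^{-1}(m\log(2/\varepsilon)+\log(1/p))$ independent points meets every open halfspace of mass at least $\varepsilon$, with probability at least $1-p$.

Let $J$ consist of $\lfloor N^{2\theta}\rfloor$ independent uniform draws from $[N]$. Apply the theorem to each list $(v_{t'j})_j$, with $\varepsilon=N^{-\theta}/(4L^2)$ and $p=1/(4L)$. The required sample size is at most $CN^{\theta+0.02}\log^3N\le\lfloor N^{2\theta}\rfloor$. So with probability at least $3/4$, for all $t'$ and all $x\in\mathbb R^m$,
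$$\#\Big\{j:\ |x^\top v_{t'j}|>\max_{j'\in J}|x^\top v_{t'j'}|\Big\}\le\frac{N^{1-\theta}}{2L^2}. \tag{13}$$

The expected number of violations of (11) with $j\in J$ is at most $N^{2-3\theta}N^{2\theta-1}=N^{1-\theta}$. We may therefore fix $J$ so that (13) holds and there are at most $2N^{1-\theta}$ such violations. Set $u^0_{ti}=0$ if row $ti$ takes part in one of them, and $u^0_{ti}=u_{ti}$ otherwise.

**The noise.** Let $\mathcal V_t=\{v_{tj}:j\in J\}$, and add the vectors $N^{-3}e_1,\dots,N^{-3}e_m$ to $\mathcal V_1$. Since $1/N\le\delta12^{-L}$,
$$|v^\top u^0_{ti}|\le\delta(2\omega)^{-|t-t'|}\qquad\text{for all }t,i,t'\text{ and }v\in\mathcal V_{t'}.$$
Hence $u^0_{ti}+K_t\subset K_t^+$. Draw $\xi_{ti}$ independently and uniformly from $K_t$, and put $\tilde u_{ti}=u^0_{ti}+\operatorname{Re}\xi_{ti}$.

*Property (a).* By (13), for each $ti$ and $t'$, at most $N^{1-\theta}/(2L^2)$ values of $j$ have $|v_{t'j}^\top\operatorname{Re}\xi_{ti}|>\delta\omega^{-|t-t'|}$. Including the violations of (11), there are at most $N^{2-\theta}/2+N^{2-3\theta}\le N^{2-\theta}$ exceptions.

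*Property (b).* The rows set to zero contain at most $2\ell N^{1-\theta}$ ones. The law of $\xi_{ti}$ does not depend on $i$, and each column has $\ell$ ones. By (13), the expected contribution of the other rows is therefore at most
$$\ell\sum_{t,j}\Pr\big(|v_{tj}^\top\operatorname{Re}\xi_{t1}|>\delta\big)\le\ell N^{1-\theta}.$$

*Property (c).* The law of $u^0_{ti}+\xi_{ti}$ is at most $\operatorname{vol}K_t^+/\operatorname{vol}K_t$ times the uniform law on $K_t^+$. By Lemma 5, the product of these factors over all $ti$ is at most $\omega^{8mN}\le e^{15mN}$. Taking real parts preserves the domination. ∎

### 5.9 Proof of Lemma 5

We use the log-Brunn–Minkowski inequality for complex bodies (Cordero-Erausquin, 2002; Rotem, 2014, Theorem 1). Let $K,K'$ be unit balls of complex norms on $\mathbb C^m$, and let $0\le\vartheta\le1$. The inequality states that the set
$$\Big\{x:\ \varphi(x)\le\big(\max_K\varphi\big)^{1-\vartheta}\big(\max_{K'}\varphi\big)^\vartheta\ \text{ for all real-linear functionals }\varphi\Big\}$$
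has volume at least $(\operatorname{vol}K)^{1-\vartheta}(\operatorname{vol}K')^\vartheta$. This is the reason for using complex noise.

For $y\in\mathbb R^L$, define
$$K(y)=\{x\in\mathbb C^m:\ |v^\top x|\le e^{y_{t'}}\text{ for all }t',\ v\in\mathcal V_{t'}\},\qquad\mathcal F(y)=\log\operatorname{vol}K(y).$$
Taking $\varphi(x)=\operatorname{Re}(e^{\mathrm i\tau}v^\top x)$ for all real $\tau$ shows that the set above, formed from $K(y)$ and $K(y')$, lies in $K((1-\vartheta)y+\vartheta y')$. Thus $\mathcal F$ is concave. Monotonicity and scaling in real dimension $2m$ also give
$$|\mathcal F(y)-\mathcal F(y')|\le2m\|y-y'\|_\infty.$$

For every $t\in\mathbb Z$, define $y^t,\phi^t\in\mathbb R^L$ by
$$y^t_{t'}=\log\delta-|t-t'|\log\omega,\qquad\phi^t_{t'}=\tfrac43\,2^{-|t-t'|}\log\omega,$$
and put $f(t)=\mathcal F(y^t)$. Then $K_t=K(y^t)$. Since $\frac43\log\omega\ge1$, we also have $K_t^+\subset K(y^t+\phi^t)$.

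Let $z$ be a random integer with $\Pr(z=r)=2^{-|r|}/3$. Summing geometric series gives $\mathbb Ez^2=4$ and
$$\mathbb E|r+z|=|r|+\tfrac43\,2^{-|r|}\qquad(r\in\mathbb Z).$$
Hence $\mathbb Ey^{t+z}=y^t-\phi^t$. Using concavity twice,
$$\log\frac{\operatorname{vol}K_t^+}{\operatorname{vol}K_t}\le\mathcal F(y^t+\phi^t)-\mathcal F(y^t)\le\mathcal F(y^t)-\mathcal F(y^t-\phi^t)\le f(t)-\mathbb Ef(t+z).$$

The last expression is an average of second differences, and these telescope. For $r\ge1$, put $\nabla_r(t)=f(t)-f(t-r)$, so that $|\nabla_r(t)|\le2mr\log\omega$. Then
$$\sum_{t=1}^L\big[2f(t)-f(t+r)-f(t-r)\big]=\sum_{t=1}^r\big[\nabla_r(t)-\nabla_r(t+L)\big]\le4mr^2\log\omega.$$
Since $z$ is symmetric,
$$\sum_{t=1}^L\big[f(t)-\mathbb Ef(t+z)\big]\le2m\log\omega\cdot\mathbb Ez^2=8m\log\omega.\qquad∎$$

## 6 Conclusion and Future Work

We have determined the worst-case rank needed in the surrogate problem (2). With one-sided normalization, the random projection of Zhang et al. is optimal among all surrogates. With two-sided normalization, projecting spectral bands separately removes the product of the two sparsities. When $sa^2$ and $kb^2$ are comparable, the logarithmic number of bands is necessary.

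Several questions remain. Our bounds concern the joint primal-dual error, and the optimal rank for the primal error alone may be smaller. The lower bound assumes that the dimensions exceed a large power of the other parameters, and we have not determined the answer when the rank is close to $\min(d,n)$. Finally, the lower bound concerns rank in the formulation (2), and makes no claim about other representations of the data.

## Appendix A. Proof of Proposition 1

Let $w=s^{-1/2}(e_1+\dots+e_s)$ and $A=\sqrt s\,ww^\top\in\mathcal A(1,1)$. By symmetry, it suffices to treat $B=ARR^\top$.

Condition on the first $s$ rows of $R$. The last $n-s$ entries of $(B-A)^\top w$ are then independent centered Gaussians with variance $s\|R^\top w\|_2^2/m$. The variable $m\|R^\top w\|_2^2$ is $\chi_m^2$, whose median exceeds $m/4$. So this variance is at least $s/(4m)$ with probability at least $1/2$.

For large $n$, each of these entries exceeds $\frac12\sqrt{\log n}$ standard deviations with probability at least $n^{-1/4}$. Since $n\ge Cs^2$, Chebyshev's inequality shows that at least $s$ of them do so with conditional probability at least $1/2$. Therefore
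$$\Pr\left(\|(B-A)^\top w\|_{(s)}^2\ge\frac{s^2\log n}{16m}\right)\ge\frac14.$$
By Lemma 2, the same squared norm is at most $16\alpha\beta\epsilon^2$ with probability at least $0.8$. The two events intersect, so $m\ge s^2\log n/(256\alpha\beta\epsilon^2)$. ∎
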